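# A Smooth Box-Constrained Reformulation without Spurious Local Minimizers for Hypomonotone Variational Inequalities with Minty Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Friedlander and Martínez reformulated the variational inequality problem as a smooth minimization problem with simple bounds, whose stationary points are solutions if a Jacobian is positive definite. We couple several copies of their merit function and require positive definiteness only after adding $tI$ to the Jacobian, where $t>0$ is a parameter. Every stationary point is then a global minimizer or has an explicit direction of negative curvature. If a given polytope contains a weak Minty point with constant less than $1/t$, then $n+3$ copies suffice, and the second-order stationary points yield solutions. The same conclusion holds, with more copies, under a Lyapunov condition. Examples show the limits of these results. A descent algorithm is proved convergent, for large penalty parameters, under uniform definiteness and a Slater condition.

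**Key words.** Nonmonotone variational inequalities, Minty condition, box constrained optimization, second-order stationary points.

## 1 Introduction

Given a continuously differentiable $F:\mathbb R^n\to\mathbb R^n$, the variational inequality problem (VIP) asks for $x\in\Omega$ satisfying

$$\langle F(x),x'-x\rangle\ge 0\quad\text{for all }x'\in\Omega. \tag{1}$$

Throughout, $\Omega$ is a nonempty set of the form

$$\Omega=\{x\in\mathbb R^n \mid g(x)\le0,\ Ax=b,\ \bar x\ge0\}, \tag{2}$$

where $g_1,\dots,g_m\in C^2(\mathbb R^n)$ are convex, $A\in\mathbb R^{q\times n}$ and $\bar x=(x_1,\dots,x_s)^T$.

Andreani, Friedlander and Martínez (Ref. 1) reduced this problem to smooth minimization without projecting on $\Omega$. Let $B$ be the box of vectors $\omega=(x,y,z,u,v)\in\mathbb R^{n+m+m+q+s}$ with $\bar x,y,z,v\ge0$. Fix $\rho_1,\rho_2,\rho_3>0$ and $p>1$. For $a\in\mathbb R^n$ and $t\ge0$, put

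$$e=F(x)+t(x-a)+g'(x)^Ty+A^Tu-(v,0),$$

$$f_{a,t}(\omega)=\|e\|^2+\rho_1\|z+g(x)\|^2+\rho_2\|Ax-b\|^2+\rho_3[(y^Tz)^p+(\bar x^Tv)^p], \tag{3}$$

$$H(\omega)=F'(x)+\sum_{l=1}^m y_l\nabla^2g_l(x).$$

Their merit function is $f=f_{a,0}$, and they use $t>0$ in a homotopy algorithm. Let the columns of $P$ be a basis of the null space of $A$. Their main result, Theorem 2.2 of (Ref. 1), says that a stationary point of $f$ on $B$ gives a solution of the VIP provided that

$$P^TH(\omega)P>0. \tag{4}$$

Comparable theorems hold for the regularized gap function (Ref. 2) and for many later merit functions (Refs. 3–6). They assume positive definiteness, semidefiniteness, the $P_0$ property or a related condition on the Jacobian. Recent work on gap functions for nonmonotone problems relies on error bounds and suitable initial points (Ref. 7).

Special purpose algorithms reach a class in which the Jacobian has no sign. For $\tau\ge0$, call $x^\circ$ a *$\tau$-Minty point*, or a weak Minty point with constant $\tau$, if

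$$\langle w,x-x^\circ\rangle\ge-\tau\|w\|^2\quad\text{for all }x\in\Omega,\ w\in F(x)+N_\Omega(x). \tag{5}$$

This condition comes from (Refs. 8–9). For $\tau=0$ and $x^\circ\in\Omega$, it says that $x^\circ$ is a Minty solution, that is, $\langle F(x),x-x^\circ\rangle\ge0$ on $\Omega$. Every solution of a pseudomonotone problem has this property. If $F$ has Lipschitz constant $L$, inexact proximal methods work for $\tau L<1$ (Ref. 10). Ellipsoid methods for Minty problems are given in (Refs. 11–12).

We extend the smooth minimization approach to this class. A continuous merit function of the form $\psi(x,F(x))$ cannot do so (Example 3.1). We therefore join $k$ copies of (3) by a coupling term and obtain a function $\Phi$ with the following properties.

(a) Condition (4) is replaced by $P^T[H(\omega)+tI]P>0$. This holds on all of $B$ for large $t$ if $F$ is *hypomonotone*, meaning that $F+t_0I$ is monotone for some $t_0$. Lipschitz maps are examples.

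(b) Assume this weaker condition, and suppose that a given polytope contains a $\tau$-Minty point with $\tau t<1$. For $k=n+3$, every second-order stationary point of $\Phi$ is a global minimizer and contains a solution of the VIP among its variables. For Lipschitz maps this covers the whole range $\tau L<1$.

(c) In the setting of (b), if (4) holds even with semidefiniteness, one copy and first-order stationarity suffice.

(d) The constraints remain simple bounds, and no projection on $\Omega$ occurs. In the setting of (b) the coupling term is a polynomial, so $\Phi$ is as smooth as $f$.

The cost of (b) is more variables, a second-order condition and a rough localization of $x^\circ$. We know of no earlier smooth reformulation with property (b), even for $\tau=0$. Section 5 of (Ref. 1) asks for conditions under which higher-order stationary points are solutions, and (b) provides one for the enlarged function.

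Several ingredients have precedents. Weighted averages of variational inequalities appear as accuracy certificates (Ref. 13) and as expected variational inequalities (Ref. 14). Testing such averages against gradient fields, and the link with Lyapunov functions, are studied in (Ref. 15). The use of proximal points to exploit (5) follows (Ref. 10). The principle that an unused component certifies global optimality comes from low-rank factorization (Refs. 16–17). Our contribution is the coupling term and the analysis of its stationary points.

Section 2 defines $\Phi$ and proves the main theorem. Section 3 applies it to nonmonotone problems and gives limiting examples. Section 4 presents a convergent algorithm, and Section 5 lists open questions.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean norm, and $N_\Omega(x)$ is the normal cone. The vector $(v,0)\in\mathbb R^n$ is $v$ completed with zeros. For a possibly nonsymmetric matrix, "$>0$" and "$\ge0$" refer to its quadratic form. A point $\zeta$ of a convex set is *stationary* for $\phi$ if $\langle\nabla\phi(\zeta),\zeta'-\zeta\rangle\ge0$ for every $\zeta'$ in the set. Superscripts number the copies.

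## 2 Equivalence Results

Fix $t>0$. We call $(a,x)$ a *proximal pair* if

$$x\in\Omega,\qquad t(a-x)\in F(x)+N_\Omega(x). \tag{6}$$

If moreover $a=x$, then $x$ solves the VIP. Every zero $\omega\in B$ of $f_{a,t}$ gives a proximal pair. Indeed, $x\in\Omega$, $e=0$ and $y^Tg(x)=\bar x^Tv=0$, so convexity yields

$$\langle g'(x)^Ty+A^Tu-(v,0),x'-x\rangle\le y^Tg(x')-v^T\bar x'\le0\quad\text{for all }x'\in\Omega.$$

Let $X\subset\mathbb R^n$ be a compact box. Functions $V_1,\dots,V_r\in C^2(\mathbb R^n)$ form a *test family* if they are negative on $X$ and every nonnegative combination $W$ of them satisfies

$$a\text{ stationary for }W\text{ on }X\quad\Longrightarrow\quad\langle\nabla W(a),a-x\rangle\le0\ \text{ for all }x\in\Omega. \tag{7}$$

Negativity can always be arranged by subtracting constants. Let $d$ be the dimension of the linear span of the maps $\nabla V_j$. We use two kinds of families.

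(i) If $\Omega\subset X$, then (7) holds for arbitrary $V_j$.

(ii) For any $\Omega$, choose $c_1,\dots,c_r\in X$ and put $V_j(a)=\frac12\|a-c_j\|^2-C$ with $C$ large. A nontrivial nonnegative combination has gradient $\Theta(a-\hat c)$ with $\Theta>0$ and $\hat c\in X$. Its only stationary point on $X$ is $\hat c$, so (7) holds. We call this the *quadratic family*. It has $d\le n+1$.

Each copy $i=1,\dots,k$ consists of a point $\omega^i\in B$, an anchor $a^i\in X$ and a weight $\mu_i\ge0$. Two further variables are $\sigma\in\mathbb R^r_+$ and $\lambda\ge0$. We collect all the variables in $\zeta$ and define

$$S=\sum_{i=1}^k\mu_i,\qquad \kappa=1+S^2-\|\mu\|^2\ge1,\qquad M_{ji}=\langle\nabla V_j(a^i),a^i-x^i\rangle,$$

$$\theta_j=\sigma_j+\sum_{i=1}^k\big[M_{ji}\,\mu_i+\lambda V_j(a^i)\big],\qquad j=1,\dots,r, \tag{8}$$

$$\Gamma(\zeta)=\|\theta\|^2+(S-1)^2+\lambda^2\kappa .$$

The box constrained problem is

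$$\min\ \Phi(\zeta)\equiv\sum_{i=1}^kf_{a^i,t}(\omega^i)+\Gamma(\zeta)\quad\text{s.t. }\omega^i\in B,\ a^i\in X,\ \mu\ge0,\ \sigma\ge0,\ \lambda\ge0. \tag{9}$$

We say that the *Lyapunov condition* holds if some nonnegative combination $V$ of the test functions satisfies

$$\langle\nabla V(a),a-x\rangle>0\quad\text{for all proximal pairs }(a,x)\text{ with }a\in X,\ a\ne x. \tag{10}$$

The coefficients of $V$ do not enter (9) and need not be known. We begin with the zeros of $\Phi$.

**Theorem 2.1.** Let $x_*\in X$ be a solution of the VIP with Lagrange multipliers, so that $f(\omega_*)=0$ for some $\omega_*=(x_*,y_*,z_*,u_*,v_*)\in B$. Then $\Phi$ vanishes at a feasible point with all $x^i=x_*$.

Conversely, assume the Lyapunov condition, and let $\zeta$ be feasible with $\Phi(\zeta)=0$. Then $S=1$, and every $x^i$ with $\mu_i>0$ solves the VIP.

**Proof.** For the first part, take $\omega^i=\omega_*$, $a^i=x_*$, $\mu_i=1/k$, $\sigma=0$ and $\lambda=0$.

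If $\Phi(\zeta)=0$, then every $(a^i,x^i)$ is a proximal pair, $S=1$, $\lambda=0$ and $M\mu=-\sigma\le0$. Combining these inequalities with the coefficients of $V$ gives

$$\sum_i\mu_i\langle\nabla V(a^i),a^i-x^i\rangle\le0.$$

By (10), $a^i=x^i$ whenever $\mu_i>0$. □

The study of stationary points needs two lemmas. The first is the computation behind Theorem 2.2 of (Ref. 1), with an additional linear term.

**Lemma 2.1.** Let $a,h\in\mathbb R^n$, and let $\omega$ be stationary for $f_{a,t}(\omega)-2h^Tx$ on $B$. Then

$$Ae=0,\qquad e^T[H(\omega)+tI]e\le h^Te. \tag{11}$$

If $h=0$ and $P^T[H(\omega)+tI]P>0$, then $f_{a,t}(\omega)=0$.

**Proof.** Write $H=H(\omega)$, $w=z+g(x)$, $\pi_1=\frac p2\rho_3(y^Tz)^{p-1}$ and $\pi_2=\frac p2\rho_3(\bar x^Tv)^{p-1}$. By stationarity there are nonnegative vectors $\alpha_x,\alpha_y,\alpha_z,\alpha_v$, orthogonal to $\bar x,y,z,v$ respectively, such that

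$$(H+tI)^Te+\rho_1g'(x)^Tw+\rho_2A^T(Ax-b)+(\pi_2v-\alpha_x,0)=h, \tag{12}$$

$$g'(x)e=\alpha_y-\pi_1z,\qquad \rho_1w=\alpha_z-\pi_1y,\qquad Ae=0,\qquad \bar e=\pi_2\bar x-\alpha_v. \tag{13}$$

Multiply (12) by $e^T$ and use (13) and the orthogonality relations. The result is

$$e^T(H+tI)e+\alpha_y^T\alpha_z+\pi_1^2\,y^Tz+\alpha_x^T\alpha_v+\pi_2^2\,\bar x^Tv=h^Te.$$

The last four terms on the left are nonnegative, which proves (11).

Under the additional hypotheses, the same identity gives $e=0$ and $y^Tz=\bar x^Tv=0$. As $p>1$, we get $\pi_1=\pi_2=0$, and (13) shows that $w\ge0$ and $w^Tz=0$. Take $x'\in\Omega$. By convexity,

$$w^Tg'(x)(x-x')\ge w^T[g(x)-g(x')]\ge w^Tg(x)=\|w\|^2.$$

Multiplying (12) by $(x-x')^T$ now yields

$$\rho_1\|w\|^2+\rho_2\|Ax-b\|^2\le-\alpha_x^T\bar x'\le0.$$

Hence every term of (3) vanishes. □

The second lemma concerns the coupling term. At a given feasible point, we freeze the numbers $\theta_j$ and write

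$$W=\sum_{j=1}^r\theta_jV_j,\qquad \gamma_i=\langle\nabla W(a^i),a^i-x^i\rangle.$$

**Lemma 2.2.** Let $\zeta$ be feasible and stationary with respect to $(\sigma,\lambda,\mu)$. Then $\theta\ge0$. If $\theta=0$, then $\Gamma(\zeta)=0$ and $\nabla\Gamma(\zeta)=0$. If $\theta\ne0$, then

$$\lambda>0,\qquad 0<S<1,\qquad \gamma_i>0\ \text{ for all }i. \tag{14}$$

**Proof.** Half the derivatives of $\Phi$ with respect to $\sigma_j$, $\lambda$ and $\mu_i$ are, respectively,

$$\theta_j,\qquad \sum_iW(a^i)+\lambda\kappa,\qquad \gamma_i+S-1+\lambda^2(S-\mu_i). \tag{15}$$

Each is nonnegative, and its product with the corresponding variable is zero. Thus $\theta\ge0$, and

$$\theta^T\sigma=0,\qquad\lambda\sum_iW(a^i)=-\lambda^2\kappa,\qquad\sum_i\mu_i\gamma_i=S(1-S)-\lambda^2(\kappa-1).$$

By (8), the three left-hand sides add up to $\|\theta\|^2$. Therefore,

$$S(1-S)=\|\theta\|^2+\lambda^2(2\kappa-1). \tag{16}$$

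Suppose that $\theta=0$. Then $W=0$, so $\lambda=0$ and all $\gamma_i=0$. Now (15) gives $S\ge1$, and (16) gives $S=1$. Hence $\Gamma$ and its gradient vanish.

Suppose that $\theta\neq0$. Then $W<0$ on $X$, and (15) forces $\lambda>0$. By (16), $S(1-S)>\lambda^2$. So $0<S<1$ and $1-S>\lambda^2/S>\lambda^2S$. Finally, (15) gives $\gamma_i\ge1-S-\lambda^2S>0$. □

A stationary point of (9) will be called *weakly second-order stationary* if the Hessian of $\Phi$ with respect to the positive weights is positive semidefinite. Since $\Phi$ is quadratic in $\mu$, this requires no further derivatives of $F$ or $g$. Every local minimizer has this property. So does every point satisfying the usual second-order necessary conditions.

**Theorem 2.2.** Let $\zeta$ be a stationary point of (9) such that

$$P^T[H(\omega^i)+tI]P>0,\qquad i=1,\dots,k. \tag{17}$$

(a) If some weight is zero, then $\Phi(\zeta)=0$.

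(b) If $k\ge d+2$ and $\Phi(\zeta)>0$, then all the weights are positive and $\nabla^2_{\mu\mu}\Phi(\zeta)$ has the negative eigenvalue $-2\lambda^2$.

Consequently, if $k\ge d+2$ and $\zeta$ is weakly second-order stationary, then $\Phi(\zeta)=0$. If the Lyapunov condition also holds, then $S=1$ and every $x^i$ with $\mu_i>0$ solves the VIP.

**Proof.** If $\theta=0$, Lemma 2.2 shows that $\Gamma(\zeta)=0$ and that each $\omega^i$ is stationary for $f_{a^i,t}$ on $B$. By Lemma 2.1, $\Phi(\zeta)=0$.

Assume now that $\theta\ne0$, so that (14) holds, and suppose that $\mu_i=0$ for some $i$. The gradient of $\Gamma$ with respect to $\omega^i$ is then zero, and Lemma 2.1 gives $f_{a^i,t}(\omega^i)=0$. In particular, $x^i\in\Omega$ and $e^i=0$. It follows that

$$\tfrac12\nabla_{a^i}\Phi(\zeta)=-te^i+\lambda\nabla W(a^i)=\lambda\nabla W(a^i).$$

Since $\lambda>0$, the anchor $a^i$ is stationary for $W$ on $X$. By (7), $\gamma_i\le0$, which contradicts (14). So all the weights are positive when $\theta\neq0$, and (a) is proved.

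If $\Phi(\zeta)>0$, we have just seen that $\theta\ne0$, $\lambda>0$ and $\mu>0$. With $\mathbf 1=(1,\dots,1)^T$,

$$\nabla^2_{\mu\mu}\Phi=2\big[M^TM+(1+\lambda^2)\mathbf 1\mathbf 1^T-\lambda^2I\big].$$

The rank of $M$ is at most $d$. For $k\ge d+2$, there is therefore a vector $\delta$ with

$$M\delta=0,\qquad \mathbf 1^T\delta=0,\qquad\delta\ne0. \tag{18}$$

It is an eigenvector with eigenvalue $-2\lambda^2$, which proves (b). The final assertions follow from (b) and Theorem 2.1. □

Under the semidefinite version of (4), neither several copies nor the second-order condition is needed.

**Theorem 2.3.** Use the quadratic family and any $k\ge1$. Let $\zeta$ be a stationary point of (9) that satisfies (17), and assume that $P^TH(\omega^i)P\ge0$ for at least one $i$. Then $\Phi(\zeta)=0$.

If, moreover, $k=1$ and $a^1$ is interior to $\operatorname{conv}\{c_1,\dots,c_r\}$, then $x^1$ solves the VIP, whether or not the Lyapunov condition holds.

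**Proof.** As in Theorem 2.2, it suffices to exclude $\theta\ne0$. In that case (14) holds, and $\nabla W(a)=\Theta(a-\hat c)$ with $\Theta>0$ and $\hat c\in X$. For the index $i$ of the statement, put $D=a^i-\hat c$ and $\beta=\Theta\mu_i$. Then

$$\tfrac12\nabla_{x^i}\Gamma=-\beta D,\qquad \tfrac12\nabla_{a^i}\Phi=-te^i+\beta(a^i-x^i+D)+\lambda\Theta D. \tag{19}$$

Lemma 2.1 with $h=\beta D$ gives $t\|e^i\|^2\le\beta D^Te^i$, so $t\|e^i\|\le\beta\|D\|$. The direction $-D$ is feasible at $a^i$. Hence

$$\mu_i\gamma_i+(\beta+\lambda\Theta)\|D\|^2\le tD^Te^i\le\beta\|D\|^2.$$

This forces $D=0$, and so $\gamma_i=0$, contrary to (14).

For $k=1$, the equality $\Phi(\zeta)=0$ gives $\langle a^1-c,a^1-x^1\rangle\le0$ for every $c$ in the convex hull. If $a^1$ is an interior point, this implies $a^1=x^1$. □

## 3 Nonmonotone Problems

We first verify the Lyapunov condition under (5).

**Theorem 3.1.** Use the quadratic family, and assume that $\operatorname{conv}\{c_1,\dots,c_r\}$ contains a $\tau$-Minty point with $\tau t<1$. Then the Lyapunov condition holds.

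Hence, for $k\ge n+3$, every weakly second-order stationary point of (9) satisfying (17) is a global minimizer with value zero, and each of its points $x^i$ with $\mu_i>0$ solves the VIP.

**Proof.** Let $x^\circ$ be the $\tau$-Minty point. Some convex combination $V$ of the $V_j$ has $\nabla V(a)=a-x^\circ$. Let $(a,x)$ be a proximal pair with $a\ne x$, and put $w=t(a-x)$. By (5) and (6),

$$t\langle a-x^\circ,a-x\rangle=\frac1t\|w\|^2+\langle w,x-x^\circ\rangle\ge\Big(\frac1t-\tau\Big)\|w\|^2>0.$$

This is (10). Since $d\le n+1$, Theorem 2.2 applies. □

Because the $g_l$ are convex, (17) holds at every feasible point if, for some $\varepsilon>0$,

$$h^T[F'(x)+tI]h\ge\varepsilon\|h\|^2\quad\text{for all }x\in\mathbb R^n\text{ and all }h\text{ with }Ah=0. \tag{20}$$

A Lipschitz constant $L<t$ gives (20) with $\varepsilon=t-L$. This proves the following statement.

**Corollary 3.1.** Let $F$ have Lipschitz constant $L$ on $\mathbb R^n$, and let $\operatorname{conv}\{c_1,\dots,c_r\}$ contain a $\tau$-Minty point with $\tau L<1$. Use the quadratic family, $k=n+3$ and any $t>L$ with $\tau t<1$. Then every weakly second-order stationary point of (9), and in particular every local minimizer, has value zero and yields a solution of the VIP.

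If $\Omega$ is bounded and a Minty solution exists, the vertices of any simplex containing $\Omega$ can serve as the $c_j$. The next three examples show why Theorem 3.1 has its present form.

**Example 3.1.** One value of $F$ is not enough. Let $\Omega=\mathbb R$. Let $\psi:\mathbb R^2\to[0,\infty)$ be continuous and vanish exactly when its second argument does. For $\epsilon>0$, define

$$F_\epsilon(x)=\tfrac t2\,x\,[(x-2)^2+\epsilon].$$

Then $F_\epsilon'\ge-2t/3$, so (20) holds. The unique solution $0$ is a Minty solution. As $\epsilon\to0$, the value of $\psi(x,F_\epsilon(x))$ at $x=2$ tends to zero, whereas its values at $1$ and $3$ have positive limits. For small $\epsilon$, it therefore has a local minimizer in $(1,3)$, which is not a solution.

This covers the function $f$ of (Ref. 1). It also covers merit functions with auxiliary variables, whenever the minimum over those variables is attained and is such a $\psi$.

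**Example 3.2.** First-order stationarity in (9) is not enough, whatever $k$ is. Take $\Omega=\mathbb R$, $X=[-1,1]$, $c_1=-1$ and $c_2=1$. Fix $a^i=1/2$ and $x^i=0$ for all $i$. Minimize $\Gamma$, which does not involve $F$, over $\sigma\ge0$, $\lambda\geq0$ and equal nonnegative weights. A minimizer exists by coercivity. By symmetry, it is stationary with respect to $(\sigma,\lambda,\mu)$.

The minimum is positive, because $\lambda=0$ and $S=1$ imply $\theta_1\ge3/4$. So (14) holds, and $\beta,D>0$ in (19). The remaining stationarity equations are

$$te=\beta(\tfrac12+D)+\lambda\Theta D,\qquad [F'(0)+t]\,e=\beta D,\qquad\text{where } e=F(0)-t/2.$$

They prescribe values $F(0)>0$ and $F'(0)\in(-t,0)$. Choose a $C^1$ function with these values such that $\inf F'>-t$ and $F(x)$ has the sign of $x+1$. Then (20) holds and $-1$ is a Minty solution. The constructed point is stationary, but no $x^i$ solves the VIP.

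**Example 3.3.** The inequality $\tau t<1$ cannot be relaxed to $\tau t\le1$. Let $\Omega=\mathbb R^2$ and $X=[-1,1]^2$, with the vertices of $X$ as the $c_j$. Let $Q$ be the rotation by a right angle, and put $F(x)=\frac t2(Q-I)x$. Then (20) holds and $\langle F(x),x\rangle=-\|F(x)\|^2/t$. So the unique solution $0$ is a $(1/t)$-Minty point.

For every $a$, the pair $(a,a-Qa)$ is proximal. Take two opposite nonzero anchors with weights $1/2$, and let the other copies repeat one of them with weight zero. Since $\langle a,Qa\rangle=0$, we have $M\mu=0$. With $\sigma=0$ and $\lambda=0$, this is a zero of $\Phi$ at which no $x^i$ is a solution.

Larger test families allow us to replace (5) by a stability assumption. Suppose that $\Omega\subset X$ and that (20) holds. Then $F+tI$ is strongly monotone on the compact convex set $\Omega$. Each $a\in\mathbb R^n$ therefore belongs to exactly one proximal pair $(a,J(a))$, and $J$ is Lipschitz with constant $t/\varepsilon$.

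The next theorem needs definiteness of $F'$ only at the solution. Its proof adapts the idea of polynomial converse Lyapunov theorems (Ref. 18) to a Lipschitz vector field.

**Theorem 3.2.** Assume $\Omega\subset X$ and (20). Let $x_*$ be a solution of the VIP with $P^TF'(x_*)P>0$, and suppose that every trajectory of $\dot a=J(a)-a$ starting in $X$ converges to $x_*$. Take as test family the monomials of degree at most $N$ and their negatives, shifted by constants so as to be negative on $X$.

Then the Lyapunov condition holds for all large $N$. For such $N$ and $k\ge d+2$, every weakly second-order stationary point of (9) yields the solution.

**Proof.** Translate $x_*$ to the origin. Put $R(a)=a-J(a)$, so that $R(0)=0$. Let $\ell>0$ be a Lipschitz constant of $R$, and let $\varphi_\vartheta$ be the flow of $\dot a=-R(a)$ at time $\vartheta$.

For small $a$, the point $x=J(a)$ is small and lies in the null space of $A$. By (6) and the monotonicity of the normal cone,

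$$t\langle R(a),x\rangle\ge\langle F(x)-F(0),x\rangle\ge c\|x\|^2$$

for some $c>0$. Since $a=R(a)+x$, there are $\alpha,\eta>0$ such that

$$\langle a,R(a)\rangle\ge\|R(a)\|^2+\frac ct\|x\|^2\ge\alpha\|a\|^2\quad\text{for }\|a\|\le2\eta. \tag{21}$$

Thus the norm does not increase along trajectories inside this ball. By compactness and continuous dependence, there are $T>0$ and an open set $U\supset X$ such that $\|\varphi_T(a)\|<\eta$ on $U$. Define

$$\chi(a)=\max\{\|a\|-\eta,0\},\qquad Z(a)=\int_0^T\chi(\varphi_\vartheta(a))\,d\vartheta.$$

The function $Z$ is Lipschitz and vanishes for $\|a\|\le\eta$. Differentiation along trajectories gives, almost everywhere on $U$,

$$\langle\nabla Z(a),R(a)\rangle=\chi(a)-\chi(\varphi_T(a))=\chi(a).$$

Let $Z_\epsilon$ be the mollification of $Z$ with radius $\epsilon<\eta/2$. As $Z$, $R$ and $\chi$ are Lipschitz, $\langle\nabla Z_\epsilon,R\rangle-\chi$ is $O(\epsilon)$ uniformly on $X$. It is zero for $\|a\|\le\eta/2$.

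We have $\chi(a)\ge\eta$ for $\|a\|\ge2\eta$. Together with (21), this provides $K>0$ such that $\langle a,R(a)\rangle+K\chi(a)\ge\alpha\|a\|^2$ on $X$. For small $\epsilon$, the smooth function $V^0=\frac12\|a\|^2+KZ_\epsilon$ therefore satisfies

$$\langle\nabla V^0(a),R(a)\rangle\ge\tfrac\alpha2\|a\|^2\quad\text{on }X.$$

By the Weierstrass theorem in the $C^2$ norm, there is a polynomial $V$ with $\|\nabla^2V-\nabla^2V^0\|\le\alpha/(4\ell)$ on $X$. Adding a linear function, we may assume that $\nabla V(0)=\nabla V^0(0)$. Since $X$ is convex, $0\in X$ and $\|R(a)\|\le\ell\|a\|$, we obtain

$$\langle\nabla V(a),R(a)\rangle\ge\tfrac\alpha4\|a\|^2\quad\text{on }X.$$

This implies (10). For $N\ge\deg V$, the polynomial $V$ is, up to a constant, a nonnegative combination of the test functions. Theorem 2.2 completes the proof. □

## 4 Algorithm

Theorem 2.2 is useful only if the points it describes exist and can be approached. In this section we assume that

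(A1) condition (20) holds;

(A2) $A$ has full row rank, and there is $x_0$ with $Ax_0=b$, $g(x_0)<0$ and $\bar x_0>0$.

By continuity, there is $\eta>0$ such that, whenever $\|h\|\le\eta$, the point $x'=x_0+A^T(AA^T)^{-1}h$ satisfies

$$g_l(x')\le-2\eta\quad(l\le m),\qquad x'_l\ge\eta\quad(l\le s). \tag{22}$$

**Theorem 4.1.** Assume (A1) and (A2). If $0\le c\le\eta^2\min\{\rho_1,\rho_2\}$, the set of feasible points of (9) with $\Phi\le c$ is compact.

**Proof.** The set is closed. Consider one copy at a point of this set, and omit its superscript. Since $f_{a,t}(\omega)\le c$, we have $\|z+g(x)\|\le\eta$ and $\|Ax-b\|\le\eta$. Define $x'$ as above with $h=Ax-b$, so that $A(x-x')=0$. By convexity and (22),

$$y^Tg'(x)(x-x')\ge y^T[z+g(x)]-y^Tz-y^Tg(x')\ge\eta\|y\|_1-y^Tz,$$

$$-v^T(\bar x-\bar x')\ge\eta\|v\|_1-\bar x^Tv.$$

The points $x'$ and $a$ range over bounded sets, so $\|F(x')+t(x'-a)\|\le K$ for a constant $K$. Using (20), we obtain

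$$\sqrt c\,\|x-x'\|\ge e^T(x-x')\ge\varepsilon\|x-x'\|^2-K\|x-x'\|+\eta(\|y\|_1+\|v\|_1)-2(c/\rho_3)^{1/p}.$$

This bounds $x$, $y$ and $v$. Then $z$ and $A^Tu$ are bounded, and so is $u$ by the rank assumption. Finally, $\Gamma\le c$ bounds $\mu$, $\lambda$ and $\theta$, and (8) bounds $\sigma$. □

The restriction on $c$ is easy to meet. Start every copy at $x=x_0$, $z=-g(x_0)$, with zero multipliers. The initial value of $\Phi$ is then independent of $\rho_1$ and $\rho_2$, which can be chosen afterwards. If $m=q=0$, as in complementarity problems, these two parameters are absent and all level sets are compact.

The following method adds one linear algebra step to an arbitrary descent method. We write $\Pi$ for the projection on the feasible box of (9).

**Algorithm 4.1.** Let $k\ge d+2$, and let $\zeta_0$ be feasible. For $\nu=0,1,\dots$, perform the following steps.

Step 1: *Release one copy.* If $\zeta_\nu$ has a zero weight, set $\xi_\nu=\zeta_\nu$. Otherwise, solve (18), choosing the sign of $\delta$ so that $\mu^T\delta\ge0$. Obtain $\xi_\nu$ by moving $\mu$ along $\delta$ until a weight vanishes.

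Step 2: *Compute a reference decrease.* Put $\Delta_\nu=\Pi(\xi_\nu-\nabla\Phi(\xi_\nu))-\xi_\nu$. Let $\alpha_\nu$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that

$$\Phi(\xi_\nu+\alpha\Delta_\nu)\le\Phi(\xi_\nu)-\tfrac\alpha2\|\Delta_\nu\|^2. \tag{23}$$

Step 3: *Apply any box constrained solver.* Choose a feasible $\zeta_{\nu+1}$ with $\Phi(\zeta_{\nu+1})\le\Phi(\xi_\nu+\alpha_\nu\Delta_\nu)$.

**Theorem 4.2.** Assume (A1), (A2) and $\Phi(\zeta_0)\le\eta^2\min\{\rho_1,\rho_2\}$. Then Algorithm 4.1 is well defined, its iterates are bounded, and $\Phi(\xi_\nu)\to0$.

Let $\hat x_\nu$ be the point $x^i$ of a copy of largest weight in $\xi_\nu$. If the Lyapunov condition holds, every limit point of $\{\hat x_\nu\}$ solves the VIP.

**Proof.** By (18), $\delta$ has a negative component, so Step 1 is well defined. This step preserves $\theta$, $S$ and the terms $f_{a^i,t}$, and it does not decrease $\|\mu\|$. Hence it does not increase $\Phi$. The projection inequality gives $\nabla\Phi(\xi_\nu)^T\Delta_\nu\le-\|\Delta_\nu\|^2$, so Step 2 is well defined too. By Theorem 4.1, the iterates stay in a compact set.

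Let $\xi_*$ be a limit point of $\{\xi_\nu\}$, and suppose that it is not stationary. Since $\nabla\Phi$ is continuous, both $\|\Delta_\nu\|$ and $\alpha_\nu$ are bounded away from zero whenever $\xi_\nu$ is close to $\xi_*$. Then (23) decreases $\Phi$ by a fixed amount infinitely often, which contradicts $\Phi\ge0$.

So $\xi_*$ is stationary. It has a zero weight, because every $\xi_\nu$ has one. By Theorem 2.2(a), $\Phi(\xi_*)=0$, and hence $\Phi(\xi_\nu)\to0$.

Given a limit point of $\{\hat x_\nu\}$, pass to a subsequence converging to it along which $\xi_\nu$ converges and the selected index is constant. In the limit $S=1$, so the selected weight is at least $1/k$. Theorem 2.1 applies. □

## 5 Final Remarks

In (Ref. 1), positive definiteness is what excludes false stationary points. In (9), definiteness is required only of the regularized problems. A copy with zero weight solves its regularized problem and moves its anchor to a stationary point of $W$, and this forces the whole objective to vanish. The concave term in the weights ensures that such a copy can always be produced without increasing $\Phi$. The global hypothesis, whether (5) or (10), is used only to identify the zeros of $\Phi$ with solutions.

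The results are theoretical. With $n+3$ copies the number of variables is at least quadratic in $n$, and we claim neither a convergence rate nor a practical advantage over the methods of (Refs. 10–12). The following questions remain open.

(a) Example 3.1 rules out one evaluation of $F$, and Theorem 3.1 uses $n+3$. What is the least number that suffices?

(b) Example 3.2 concerns only the function $\Phi$. Is there another smooth reformulation of Minty problems, with compact level sets, for which first-order stationarity is enough?

(c) Can the degree $N$ in Theorem 3.2 be bounded for structured classes of equilibrium problems?
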